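\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,booktabs,hyperref}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{assu}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}

\title[Universality of GSO by Bernstein polynomials]
{Universality of Generalized Spectral Operators: A Short Proof by Bernstein Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the universal approximation theorem of Cheng, Wang, Wang and Azaiez for Generalized Spectral Operators (GSO). The target operator is approximated by one Bernstein polynomial in finitely many spectral coefficients of the input, formed from values of the operator at nearest sample inputs. Each monomial is a derivative of a single neuron with respect to its weights, and each sum of neurons is a GSO with two layers. No approximation theorem is quoted: the proof uses compactness, the variance of the binomial distribution and Taylor's formula. It also shows that the hypothesis $s>d/2$ and the Lipschitz condition on the activation are unnecessary.
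\end{abstract}
\maketitle

\section{Introduction}\label{intro}
Ordinary neural networks with one hidden layer and a continuous, non-polynomial activation approximate every continuous function on a compact subset of Euclidean space \cite{leshno,pinkus}. Chen and Chen \cite{chen} carried this property over to nonlinear operators. Kovachki, Lanthaler and Mishra \cite{klm} proved it for Fourier Neural Operators (FNO), and Lanthaler, Li and Stuart \cite{lls} showed that a spatial average is the only nonlocal operation needed when the lifting and projection are position-dependent networks. Cheng, Wang, Wang and Azaiez \cite{podno} introduced Proper Orthogonal Decomposition Neural Operators (PODNO) and the wider class of Generalized Spectral Operators (GSO), whose layers are built on a general orthonormal basis. Their main theorem \cite[Theorem 3.1]{podno} states that GSO are universal in the Sobolev space $H^s$.

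The proof in \cite{podno} follows \cite{klm}. It replaces the target $\cG$ by a spectral truncation $P_N\cG P_N$. As $P_N$ moves inputs out of the compact set $K$, it must show that $K\cup\bigcup_N P_NK$ is compact and that the truncations converge uniformly there. It then quotes the universality of ordinary networks, and returns to $H^s$ through the Sobolev embedding and a product estimate.

More economical tools come from the theory of networks on abstract spaces. For scalar outputs, Ismailov \cite{ismailov} applies the Stone--Weierstrass theorem to exponentials of linear functionals and then the univariate theorem of \cite{leshno} to each exponential. Bilokopytov and Xanthos \cite{bx} work with polynomials on topological vector spaces, and Saini \cite{saini} treats outputs in locally convex spaces. Krylov and Penkin \cite{kp}, Oliveira and Pestov \cite{op} and Zappala \cite{zappala} reduce vector-valued maps to finite dimensions by partitions of unity. The usual pattern is thus to reduce the problem first, and then to leave the approximation itself to a general density theorem.

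In this paper we approximate the operator directly. Let $y(a)\in[0,1]^p$ collect $p$ rescaled spectral coefficients of the input $a\in K$. For each point $z$ of a uniform grid in the cube, choose an input $a^z\in K$ for which $y(a^z)$ is nearest to $z$. With the Bernstein weights $\beta_z$, we show in a few lines that
\begin{equation}\label{idea}
  \cG[a]\approx\sum_z\beta_z(y(a))\,\cG[a^z]\qquad\text{uniformly for }a\in K.
\end{equation}
This formula evaluates $\cG$ only on $K$, so nothing has to be enlarged or extended. It is a convex combination, so infinite-dimensional outputs cost no more than scalar ones. It is also a polynomial in $y(a)$, and polynomials are exactly what differentiation of the activation supplies.

The ingredients are classical. The weights and the variance estimate are Bernstein's \cite{bernstein}, in the multivariate form of \cite{hs}. Expressing continuity by a quadratic bound is the device behind Korovkin's theorem \cite{korovkin}, and the nearest-point inequality is familiar from minimum distance estimation. The density of polynomial operators on compact subsets of Hilbert space is due to Prenter \cite{prenter}. Differentiation in the weights is taken from \cite{leshno,pinkus}, and the storage of scalars in constant channels from \cite{klm,lls,podno}. Our contribution is the short route from these ingredients to the theorem by way of \eqref{idea}.

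Section \ref{operators} fixes the setting and recalls the GSO structure. Subsection \ref{statement} states the assumptions and the theorem, and Subsection \ref{comparison} compares our argument with the closest earlier one. Section \ref{conclusion} concludes. The complete proof is in Appendix \ref{proof}.

\section{Neural Operators}\label{operators}
We describe the function spaces in Subsection \ref{setup} and the architecture of \cite{podno} in Subsection \ref{structure}.

\subsection{General setup}\label{setup}
Let $\Omega\subset\R^d$ be a bounded domain and let $s\ge0$. The input and output spaces are
\[
  \cA=H^s(\Omega;\R^{d_a}),\qquad \cU=H^s(\Omega;\R^{d_u}).
\]
We fix an inner product $\langle\cdot,\cdot\rangle$ on $H^s(\Omega)$ that is continuous with respect to the $H^s$ norm, and a sequence $(\phi_k)_{k\ge1}$ in $H^s(\Omega)$ that is orthonormal for it. The analysis in \cite{podno} uses the $H^s$ inner product, and the computations there use the $L^2$ inner product. Both are allowed here.

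\subsection{GSO structure}\label{structure}
Given a width $d_v$, a number of modes $N$ and a tensor $R_l\in\R^{d_v\times d_v\times N\times N}$, the kernel operator acts on $v=(v_1,\dots,v_{d_v})$ by
\begin{equation}\label{kernel}
  (\cK_l[v])_j=\sum_{i=1}^{d_v}\sum_{k,m=1}^{N}R_{l;ijkm}\,\langle v_i,\phi_k\rangle\,\phi_m,
  \qquad 1\le j\le d_v.
\end{equation}

\begin{defn}[GSO, {\cite[Definition 3.1]{podno}}]
A GSO with $L$ layers is a map
\[
  \cN=\cQ\circ\cL_{L-1}\circ\sigma\circ\cdots\circ\sigma\circ\cL_0\circ\cP,
  \qquad \cL_l[v]=W_lv+b_l+\cK_l[v].
\]
The lifting $\cP$ and the projection $\cQ$ apply affine maps $\R^{d_a}\to\R^{d_v}$ and $\R^{d_v}\to\R^{d_u}$ pointwise, $W_l\in\R^{d_v\times d_v}$, $b_l\in\R^{d_v}$, and the activation $\sigma$ acts pointwise on each channel.
\end{defn}

The layers in \cite{podno} may also carry an embedding of a physical parameter. That term is zero when the target has no such parameter, as is the case in the theorem.

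\section{Universal Approximation for GSO}\label{universality}
In this section we state the theorem, relate it to the version in \cite{podno}, and explain what the new proof saves.

\subsection{Assumptions and main theorem}\label{statement}

\begin{assu}[Activation]\label{a1}
The function $\sigma\in C^\infty(\R)$ is not a polynomial.
\end{assu}

\begin{assu}[Basis]\label{a2}
The linear span of $(\phi_k)_{k\ge1}$ is dense in $H^s(\Omega)$.
\end{assu}

\begin{assu}[Constant mode]\label{a3}
The first basis function is constant: $\phi_1\equiv c\neq0$.
\end{assu}

\begin{thm}[Universal approximation]\label{universal}
Suppose that Assumptions \ref{a1}--\ref{a3} hold and that $s'\ge s\ge0$. For every continuous operator $\cG:H^s(\Omega;\R^{d_a})\to H^{s'}(\Omega;\R^{d_u})$, every compact set $K\subset H^s(\Omega;\R^{d_a})$ and every $\varepsilon>0$, there is a GSO $\cN:\cA\to\cU$ with
\[
  \sup_{a\in K}\|\cG[a]-\cN[a]\|_{H^s}<\varepsilon.
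\]
One can take $L=2$ and $W_0=W_1=0$.
\end{thm}

We prove this in Appendix \ref{proof}.

\begin{remark}
Theorem \ref{universal} contains \cite[Theorem 3.1]{podno}. That is the case in which $s>d/2$, the activation is also globally Lipschitz, and $(\phi_k)$ is an orthonormal basis of $H^s(\Omega)$ \cite[Definition A.1]{podno}. Our networks apply $\sigma$ only to constant functions, so they are continuous maps $\cA\to\cU$ for every $s\ge0$. The depth is the least possible, since a GSO with one layer is affine.
\end{remark}

\begin{remark}
Like the theorem in \cite{podno} (see Remark 2.1 there), ours concerns constant biases and the full tensor in \eqref{kernel}. With constant biases, the statement is false for mode-wise tensors, that is, if $R_{l;ijkm}=0$ whenever $k\ne m$. Every layer then sends constant functions to constant functions, so $\cN[0]$ cannot approximate $\phi_2$.
\end{remark}

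\subsection{Comparison with earlier proofs}\label{comparison}
The shortest proof of Theorem \ref{universal} that we can assemble from the literature combines \cite{ismailov} with a finite-rank reduction as in \cite{kp,op,zappala}. It has five stages:
\begin{enumerate}
\item reduce to scalar outputs, by a partition of unity or a projection;
\item approximate each scalar functional by sums of exponentials, quoting the Stone--Weierstrass theorem;
\item approximate each exponential by polynomials;
\item obtain polynomials by differentiating the activation;
\item write the resulting sum of neurons as a GSO.
\end{enumerate}
We keep (4) and (5), which form Lemma \ref{poly}. Stages (1)--(3), together with the proof of the Stone--Weierstrass theorem on which they rest, are replaced by the two estimates \eqref{quadratic} and \eqref{error}. What remains is essentially the standard proof for smooth activations in one real variable, namely Bernstein's argument followed by differentiation. The passage to operators adds only a finite subcover and a choice of nearest points.

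\section{Conclusion}\label{conclusion}
We have derived the universality of GSO from one Bernstein estimate and one differentiation. Neither the Sobolev embedding nor the convergence of spectral projections is used. This is why the result holds for all $s\ge0$, and for $L^2$-orthonormal systems whose span is dense in $H^s$. Like the original theorem, the result is qualitative. It does not bound the width or the number of modes, and so it does not measure the advantage of a POD basis over other bases.

\appendix
\section{Proof of the Universal Approximation Theorem}\label{proof}
After fixing notation, we show that GSO approximate polynomials, and then that a polynomial approximates $\cG$. No result from the references is used.

\subsection{Preliminaries}
We may assume that $K$ is nonempty. Since $s'\ge s$, the operator $\cG$ is continuous into $\cU$. Table \ref{notation} lists the notation.

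\begin{table}[!ht]
\centering
\caption{Notation used in the proof}\label{notation}
{\small
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$\|\cdot\|$, $|\cdot|$ & norm of $\cU$, Euclidean norm\\
$C(K;\cU)$ & continuous maps $K\to\cU$, with the supremum norm\\
$\cU_0$ & dense subspace of $\cU$ with components in $\operatorname{span}\{\phi_k\}$\\
$t^\alpha$, $|\alpha|$ & $\prod_\nu t_\nu^{\alpha_\nu}$ and $\sum_\nu\alpha_\nu$, for a multi-index $\alpha$\\
$e_\nu$ & $\nu$-th standard unit vector\\
\bottomrule
\end{tabular}}
\end{table}

\textbf{Coordinates.} Since $K$ is bounded, the Cauchy--Schwarz inequality gives $r>0$ with $|\langle a_i,\phi_k\rangle|\le r$ for all $a\in K$ and all $i,k$. Arrange the continuous affine functions
\[
  a\mapsto\frac12+\frac{\langle a_i,\phi_k\rangle}{2r},\qquad 1\le i\le d_a,\quad k\ge1,
\]
in a sequence $y_1,y_2,\dots$. They map $K$ into $[0,1]$. They also separate points: if $\langle v,\phi_k\rangle=0$ for all $k$, then $\langle v,v\rangle=0$ by Assumption \ref{a2}.

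\textbf{Bernstein weights.} For integers $p,n\ge1$, a grid point $z\in\{0,\frac1n,\dots,1\}^p$ and $t\in[0,1]^p$, put
\[
  \beta_z(t)=\prod_{\nu=1}^p\binom{n}{nz_\nu}t_\nu^{nz_\nu}(1-t_\nu)^{n-nz_\nu}\ge0.
\]
This is the probability that $Z=z$, where $Z_1,\dots,Z_p$ are independent and $Z_\nu$ is the average of $n$ independent $\{0,1\}$-valued variables of mean $t_\nu$. As $Z_\nu$ has mean $t_\nu$ and variance $t_\nu(1-t_\nu)/n\le1/(4n)$,
\begin{equation}\label{moments}
  \sum_z\beta_z(t)=1,\qquad\sum_z\beta_z(t)\,|t-z|^2\le\frac{p}{4n}.
\end{equation}

\subsection{GSO approximation of polynomials}

\begin{lemma}\label{poly}
Let $p\ge1$ and $y=(y_1,\dots,y_p)$. Every finite sum $a\mapsto\sum_\alpha y(a)^\alpha u_\alpha$ with $u_\alpha\in\cU$ is a limit in $C(K;\cU)$ of GSO with $L=2$ and $W_0=W_1=0$.
\end{lemma}

\begin{proof}
\textbf{(Step 1)} We first check that every map
\begin{equation}\label{neurons}
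  a\mapsto\sum_{j=1}^J\sigma\big(w_j\cdot y(a)+\theta_j\big)\,u_j,
  \qquad w_j\in\R^p,\quad\theta_j\in\R,\quad u_j\in\cU_0,
\end{equation}
is such a GSO. For $N$ large enough, there are real numbers $\gamma_j$, $A_{ijk}$, $U_{jim}$ with
\[
  h_j(a):=w_j\cdot y(a)+\theta_j=\gamma_j+\sum_{i=1}^{d_a}\sum_{k=1}^NA_{ijk}\langle a_i,\phi_k\rangle,
  \qquad (u_j)_i=\sum_{m=1}^NU_{jim}\phi_m.
\]
Take $d_v=\max\{J,d_a,d_u\}$. Let $\cP$ append zero channels to the input, and let $\cQ$ keep the first $d_u$ channels. Set
\[
  (b_0)_j=\gamma_j,\qquad R_{0;ijk1}=A_{ijk}/c,\qquad R_{1;ji1m}=c\,U_{jim},
\]
and let all other entries of $W_l$, $b_l$, $R_l$ be zero. By \eqref{kernel} and $\phi_1\equiv c$, channel $j\le J$ of $\cL_0[\cP a]$ is the constant $h_j(a)$. After the activation it is the constant $\sigma(h_j(a))$, whose inner product with $\phi_1$ is $\sigma(h_j(a))/c$. Channel $i\le d_u$ of the output of $\cL_1$ is therefore $\sum_j\sigma(h_j(a))(u_j)_i$, as required.

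\textbf{(Step 2)} The maps \eqref{neurons} form a linear space. Let $V$ be its closure in $C(K;\cU)$. Fix $\theta\in\R$ and $u\in\cU_0$, and put
\[
  f_{\alpha,w}(a)=y(a)^\alpha\,\sigma^{(|\alpha|)}\big(w\cdot y(a)+\theta\big)\,u.
\]
Then $f_{0,w}\in V$ for all $w\in\R^p$. Since $y(K)\subset[0,1]^p$ and $\sigma^{(|\alpha|+2)}$ is bounded on bounded intervals, Taylor's formula gives
\[
  \frac{f_{\alpha,w+\tau e_\nu}-f_{\alpha,w}}{\tau}\longrightarrow f_{\alpha+e_\nu,w}
  \quad\text{in }C(K;\cU)\quad\text{as }\tau\to0.
\]
By induction on $|\alpha|$, we have $f_{\alpha,w}\in V$ for all $\alpha$ and $w$. Given $\alpha$, take $w=0$ and choose $\theta$ with $\sigma^{(|\alpha|)}(\theta)\ne0$, which is possible because $\sigma$ is not a polynomial. Thus $y^\alpha u\in V$ for all $u\in\cU_0$, and by density for all $u\in\cU$. Summing over $\alpha$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{universal}}

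\begin{proof}
\textbf{(Step 1)} We show that finitely many coordinates control $\cG$. The set
\[
  D=\big\{(a,a')\in K\times K:\ \|\cG[a]-\cG[a']\|\ge\varepsilon/3\big\}
\]
is compact and misses the diagonal. It is therefore covered by the open sets $\{y_\nu(a)\ne y_\nu(a')\}$, and hence by those with $\nu\le p$, for some $p\ge1$. Put $y=(y_1,\dots,y_p)$. The quotient $\|\cG[a]-\cG[a']\|/|y(a)-y(a')|^2$ is continuous on $D$, so it is bounded there by some $C\ge0$. Considering the pairs inside and outside $D$ separately, we obtain
\begin{equation}\label{quadratic}
  \|\cG[a]-\cG[a']\|\le\frac\varepsilon3+C\,|y(a)-y(a')|^2\qquad\text{for all }a,a'\in K.
\end{equation}

\textbf{(Step 2)} Fix an integer $n>3Cp/\varepsilon$. For each $z\in\{0,\frac1n,\dots,1\}^p$, use compactness to choose $a^z\in K$ minimizing $|y(a^z)-z|$. Then, for every $a\in K$,
\begin{equation}\label{nearest}
  |y(a)-y(a^z)|\le|y(a)-z|+|z-y(a^z)|\le2\,|y(a)-z|.
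\end{equation}
Define
\[
  \cB[a]=\sum_z\beta_z(y(a))\,\cG[a^z].
\]
By \eqref{moments}, \eqref{quadratic} and \eqref{nearest}, for every $a\in K$,
\begin{equation}\label{error}
\begin{aligned}
  \|\cG[a]-\cB[a]\|
  &\le\sum_z\beta_z(y(a))\,\|\cG[a]-\cG[a^z]\|\\
  &\le\frac\varepsilon3+4C\sum_z\beta_z(y(a))\,|y(a)-z|^2
  \le\frac\varepsilon3+\frac{Cp}{n}<\frac{2\varepsilon}3.
\end{aligned}
\end{equation}
The map $\cB$ is a polynomial in $y$ with coefficients in $\cU$. Lemma \ref{poly} gives a GSO $\cN$ with $L=2$, $W_0=W_1=0$ and $\sup_{a\in K}\|\cB[a]-\cN[a]\|<\varepsilon/3$. Hence $\sup_{a\in K}\|\cG[a]-\cN[a]\|<\varepsilon$.
\end{proof}

\end{document}
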